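\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{H\arabic{Assumption}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Vc}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}

\title{Minimal Discount Rates for Optimal Stopping of\\ Critical Branching Brownian Motion\\ with Small Rewards}
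\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal stopping along stopping lines, with the discounted multiplicative reward of Kharroubi and Ocello, and ask how much discounting is needed for the value to be finite. We treat critical branching Brownian motion in $\R^d$, with an offspring law having an exponential moment, and rewards $\e^{\eps\phi}$, where $\phi\geq0$ is nonzero, Lipschitz and compactly supported. For small $\eps$, the minimal discount rate is, up to constant factors, $\eps^2$, $\eps^2/\log(1/\eps)$, $\eps^3$ and $\exp(-2/(\kappa m\eps))$ in dimensions $1$, $2$, $3$ and $4$, and it is zero for $d\geq5$. Here $\kappa$ is half the branching variance per unit time, and $m$ is given by a stopping problem for one Brownian particle. In dimensions $3$ and $4$, a single global stopping time earns at most $1+O(\eps)$, even without discounting. The number of stopping dates needed to reach an infinite value at some positive discount rate is of order $\eps^{-2}$ and $\exp(\Theta(1/\eps))$, respectively. In dimensions $1$ and $2$, a player who knows the future needs a discount rate of strictly larger order.
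\end{abstract}

\noindent\textbf{MSC Classification-} 60G40, 60J80, 35K58, 35B44

\noindent\textbf{Keywords---} Optimal stopping, stopping line, branching Brownian motion, blow-up, critical dimension, prophet inequality.

\section{Introduction}

Branching diffusions have been the probabilistic counterpart of semilinear equations since the work of \citet{INW}. The link goes through expectations of products taken over the population. When the factors may exceed one, such an expectation can be infinite, which is how \citet{NS} interpreted the blow-up of solutions.

\citet{KO} turned these products into an optimal stopping problem. A player halts each lineage separately, along a stopping line in the sense of \citet{Chauvin}. A particle halted at time $t$ and position $x$ multiplies the reward by $\e^{-\gamma t}g(x)$. Their analysis starts from a bound on the value function, stated for every discount rate $\gamma>0$ (Proposition 4.3 of the arXiv version of December 2024, whose numbering we follow), and leads to an elliptic obstacle problem. However, their Assumption A2 requires $2^\ell\sum_kk^\ell p_k$ to be bounded in $\ell$, where $(p_k)$ is the offspring law. Since $\sum_kk^\ell p_k\geq1-p_0$, this forces $p_0=1$. It is therefore natural to ask how far the bound extends to a population that reproduces.

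We answer this question in a setting that looks favourable. The population is a critical branching Brownian motion, so it dies out, and its offspring law has an exponential moment. The reward is $g=\e^{\eps\phi}$, with $\eps$ small and $\phi\geq0$ nonzero, Lipschitz and compactly supported. For $d\geq5$, the value is indeed bounded for every $\gamma\geq0$. For $d\leq4$, we construct stopping lines with infinite expected reward at positive discount rates. We also prove that these constructions are optimal: once the rate is multiplied by a suitable constant, no stopping line earns more than $1+O(\eps)$.

\citet{KO} motivate stopping lines by contrasting them with a global stopping time, applied to all particles at once. Our second result quantifies the difference. In dimensions $3$ and $4$, a global time earns at most $1+O(\eps)$, even with no discounting and with knowledge of the future, and we estimate how many dates are needed before the value can be infinite. Our third result gives, for $d\leq3$, the minimal discount rate for a prophet, who chooses the line after seeing the whole tree.

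Optimization over stopping lines also appears in \citet{KP}, for fragmentation processes. Their reward is additive, so the problem reduces to a single particle. The two critical dimensions behind our results are classical. For $\partial_tu=\Delta u+u^2$, all positive solutions blow up exactly when $d\leq2$ \citep{Fujita,Hayakawa}. With a permanent source, the critical dimension becomes $4$ \citep[see][]{Lee,Zhang}. The same dimension governs the time spent in a bounded set by a critical branching random walk \citep{AHJ,AS}.

The work closest to our four-dimensional analysis is \citet{BHJ}. For binary branching, they find the exact tail exponent of the number of lineages that hit a ball, with or without killing on a large sphere. Their study of the stationary radial equation includes a double-logarithmic correction, whose counterpart here is the term $\log z$ in \eqref{eq:Lambda}. These works concern a prescribed functional or source. We need an estimate over all stopping lines, for a reward that is neither radial nor constant in time, and we need the exponent $2/(\kappa m\eps)$ with a bounded additive error.

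Two of our tools are standard: the blow-up criterion based on Jensen's inequality \citep{Fujita,Weissler}, and supersolutions built from the heat kernel, as in \citet{Fujita}. They are not precise enough in dimension four. There we construct two explicit space-time barriers, which are time-dependent versions of the singular profile $|x|^{-2}/\log(1/|x|)$ of \citet{Aviles}. We match them to the reward through the Riesz measure of the one-particle value function. No result of \citet{KO} is used in the proofs.

Section \ref{sec:model} describes the population and Section \ref{sec:pb} the stopping problem. The main results are stated in Section \ref{sec:results}. Their lower bounds are proved in Section \ref{sec:lower} and their upper bounds in Section \ref{sec:upper}.

\section{Branching Brownian motion formulation}\label{sec:model}

\paragraph{Notations.}
Let $B$ be a standard Brownian motion in $\R^d$. We write $\bE_{t,x}$ when it starts from $x$ at time $t$, and $\bE_x:=\bE_{0,x}$. Its semigroup is $(P_t)$, with kernel $q_t(x)=(2\pi t)^{-d/2}\e^{-|x|^2/2t}$. Set
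\[
\Hc:=\partial_t+\tfrac12\Delta,\qquad \beta(T):=\int_0^T(1+s)^{-d/2}\dd s .
\]
The positive constants $c,C$ may change from line to line. They depend only on $d$ and on the data $\alpha$, $(p_k)$, $\phi$ introduced below. The symbol $\asymp$ means equality up to such constants.

\paragraph{The population.}
Particles move as independent Brownian motions. Each dies at rate $\alpha>0$ and is replaced, at its current position, by $k$ children with probability $p_k$. Particle $i$ lives during $[S_{i-},S_i)$ and has position $X^i_t$. The set of particles alive at time $t$ is $\Vc_t$. Under $\E_{t,x}$, the population starts from one particle at $(t,x)$, and $\E_x:=\E_{0,x}$. Let $F(s):=\sum_kp_ks^k$.

\begin{Assumption}\label{H1}
We have $\sum_kkp_k=1$, $p_1<1$, and $F(s)<\infty$ for some $s>1$.
\end{Assumption}

The genealogical tree is then almost surely finite, and $p_0>0$. Define
\[
\kappa:=\frac\alpha2F''(1)>0,\qquad
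\psi(u):=\alpha\sum_kp_k\sum_{j=2}^k\binom kju^j,\quad u\in[0,\infty].
\]
For finite $u$, we have $\psi(u)=\alpha(F(1+u)-1-u)$. There is $u_0\in(0,1]$ such that
\begin{equation}\label{eq:psi}
\psi(u)\geq\kappa u^2\quad\text{for }u\geq0,\qquad
\psi(u)\leq\kappa u^2(1+Cu)\leq2\kappa u^2\quad\text{for }u\in[0,u_0].
\end{equation}

\section{The optimal stopping problem}\label{sec:pb}

\subsection{Stopping lines}

\begin{Definition}
A \emph{selection} is a family of times $\tau=(\tau_i)$, with $\tau_i\geq S_{i-}$, such that the set $L_\tau:=\{i:S_{i-}\leq\tau_i<S_i\}$ of stopped particles contains no particle together with one of its strict ancestors. Its \emph{dates} are the distinct values of $\tau_i$, $i\in L_\tau$. A \emph{stopping line} is a random selection in which each $\tau_i$ is a stopping time for the filtration generated by $i$ and its ancestors.
\end{Definition}

For a closed set $D\subset\R_+\times\R^d$, the \emph{entrance line} $\tau^D$ stops each lineage when its space-time path first belongs to $D$. It is a stopping line.

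\subsection{Value functions}

\begin{Assumption}\label{H2}
The reward is $g=\e^{\eps\phi}$, where $\eps>0$ and $\phi:\R^d\to\R_+$ is Lipschitz, not identically zero, and has compact support $K$.
\end{Assumption}

Write $\bar\phi:=\max\phi$. After a translation, there are $\delta>0$ and a closed ball $K_0$ centred at $0$ such that $\phi\geq2\delta$ on $K_0$. Fix $r_0$ with $K\subset\{|x|<r_0\}$. For $\gamma\geq0$, the problem of \citet{KO} is
\[
\Pi(\tau):=\prod_{i\in L_\tau}\e^{-\gamma\tau_i}g(X^i_{\tau_i}),\qquad
v(x):=\sup_{\tau\text{ stopping line}}\E_x[\Pi(\tau)].
\]
An empty product equals one, so $v\geq1$.

Let $v^{(n)}$ be the same supremum over the stopping lines whose dates belong to some deterministic set of at most $n$ elements. Define also the prophet values
\[
\hat v(x):=\E_x\Big[\sup_{\tau\text{ selection}}\Pi(\tau)\Big],\qquad
\hat v^{(n)}(x):=\E_x\Big[\sup_{\tau\text{ with at most $n$ dates}}\Pi(\tau)\Big].
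\]
By right continuity, these suprema may be restricted to rational dates, so they are measurable. Any strategy based on $n$ global stopping times earns at most $\hat v^{(n)}$, even if it observes the whole population and chooses which particles to stop. All these values are nonincreasing in $\gamma$.

\subsection{The one-particle problem in dimension four}

For $d=4$, let
\[
N(x):=\sup_\rho\bE_x\big[\phi(B_\rho)\one_{\rho<\infty}\big],\qquad \Sigma:=\{N=\phi\},
\]
where $\rho$ ranges over stopping times. By translation invariance, $N$ is Lipschitz. It is positive, bounded by $\bar\phi$, and vanishes at infinity. Hence $\Sigma$ is a compact subset of $\{\phi>0\}$.

We use three facts from classical optimal stopping \citep[Chapter 3]{Shiryaev}: $N$ is the least superharmonic majorant of $\phi$, it is harmonic off $\Sigma$, and the entrance time $\rho_\Sigma$ of $\Sigma$ is optimal. By the Riesz representation, there is a probability measure $\nu$ on $\Sigma$ such that
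\begin{equation}\label{eq:riesz}
N(x)=m\int\frac{\nu(\mathrm dy)}{|x-y|^2},\qquad m:=\lim_{|x|\to\infty}|x|^2N(x)\in(0,\infty).
\end{equation}
Testing $-\Delta N=4\pi^2m\nu$ against a cutoff at scale $r$, and using that $\nabla N$ is bounded, gives
\begin{equation}\label{eq:frostman}
\nu(\{y:|y-x|\leq r\})\leq Cr^3,\qquad x\in\R^4,\ r>0.
\end{equation}

\begin{Remark}
If $\phi$ is radial, then $m=\max_x|x|^2\phi(x)$. Indeed, this maximum times $|x|^{-2}$ is a superharmonic majorant of $\phi$, while $\phi\leq N\leq m|x|^{-2}$ by Newton's theorem.
\end{Remark}

\section{Finiteness of the value function}\label{sec:results}

\subsection{The minimal discount rate}

Define
\[
\Gamma_1(\eps):=\eps^2,\quad
\Gamma_2(\eps):=\frac{\eps^2}{\log(1/\eps)},\quad
\Gamma_3(\eps):=\eps^3,\quad
\Gamma_4(\eps):=\exp\Big(-\frac2{\kappa m\eps}\Big),
\]
and $\Gamma_d(\eps):=0$ for $d\geq5$.

\begin{Theorem}\label{thm:main}
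Under Assumptions \ref{H1} and \ref{H2}, there are $\eps_0,c,C>0$ such that the following holds for $\eps\leq\eps_0$.
\begin{enumerate}
\item[(i)] If $d\leq4$ and $0\leq\gamma\leq c\,\Gamma_d(\eps)$, then $v\equiv\infty$. More precisely, some entrance line, which stops particles only in $K$, has infinite expected reward from every starting point.
\item[(ii)] If $d\geq1$ and $\gamma\geq C\,\Gamma_d(\eps)$, then $1\leq v\leq1+C\eps$ on $\R^d$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
No power of $\eps$ multiplies the exponential in $\Gamma_4$, because two corrections cancel. The exploding line works on the time scale $T\asymp\eps^2\e^{2/(\kappa m\eps)}$. This scale is so sensitive to $\eps$ that the line can only afford a discount $\gamma T$ of order $\eps^2$. For $d\leq3$, it can afford $\gamma T$ of order $\eps$.
\end{Remark}

Two consequences limit the possible extensions of \citet{KO}. The first concerns their bound on the value function.

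\begin{Corollary}
Let $d\leq4$, suppose Assumption \ref{H1}, and let $g:\R^d\to\R_+$ be any bounded continuous reward. The value function is finite for every $\gamma>0$ if and only if $g\leq1$.
\end{Corollary}

\begin{proof}
If $g\leq1$, then $v\equiv1$. Otherwise, choose $\phi$ with support $K\subset\{g>1\}$. Then $g\geq\e^{\eps\phi}$ on $K$ for small $\eps$, and Theorem \ref{thm:main}(i) applies.
\end{proof}

The second concerns their elliptic obstacle problem \citep[Remark 5.2]{KO}, whose supersolutions need not dominate the value.

\begin{Corollary}
Let $d=3$ and suppose Assumptions \ref{H1} and \ref{H2}. There are $c,C>0$ such that, for $\eps$ small and $C\eps^4\leq\gamma\leq c\eps^3$, we have $v\equiv\infty$, although a smooth function $w$ with $1\leq w\leq1+C\eps$ satisfies
\[
\min\big\{-\tfrac12\Delta w-\alpha F(w)+(\alpha+\gamma)w\,;\ w-g\big\}\geq0\quad\text{on }\R^3.
\]
\end{Corollary}

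\begin{proof}
Let $\xi:=\eps\sqrt{1+|x|^2}$ and $w:=1+A\eps^2(\xi^{-1}+\xi^{-1/2})$. For a large constant $A$, we have $g\leq w\leq1+2A\eps$. Since $\Delta\xi^{-1}\leq0$ and $\Delta\xi^{-1/2}\leq-\frac14\eps^2\xi^{-5/2}$, \eqref{eq:psi} gives
\[
\tfrac12\Delta w+\psi(w-1)\leq\eps^4\Big(-\tfrac A8\xi^{-5/2}+2\kappa A^2(\xi^{-1}+\xi^{-1/2})^2\Big)\leq C\eps^4\leq\gamma w.
\]
Theorem \ref{thm:main}(i) gives $v\equiv\infty$.
\end{proof}

\subsection{Stopping lines and global stopping times}

\begin{Theorem}\label{thm:dates}
Let $d\in\{3,4\}$ and suppose Assumptions \ref{H1} and \ref{H2}. Set $n_3(A):=A\eps^{-2}$ and $n_4(A):=\e^{A/\eps}$. There are $\eps_0,c,C>0$ such that the following holds for $\eps\leq\eps_0$.
\begin{enumerate}
\item[(i)] If $n\geq n_d(C)$, then $v^{(n)}\equiv\infty$ for all sufficiently small $\gamma>0$.
\item[(ii)] If $n\leq n_d(c)$, then $\hat v^{(n)}$ is bounded on $\R^d$ for each $\gamma>0$.
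\item[(iii)] For every $\gamma\geq0$, we have $\hat v^{(1)}\leq1+C\eps$ on $\R^d$.
\end{enumerate}
\end{Theorem}

Since $v^{(n)}\leq\hat v^{(n)}$, the same estimate of the number of dates holds whether they are fixed in advance, chosen adaptively, or chosen with hindsight.

\subsection{Stopping lines and prophets}

\begin{Theorem}\label{thm:prophet}
Let $d\leq3$ and suppose Assumptions \ref{H1} and \ref{H2}. Set $\hat\Gamma_d(\eps):=\eps^{(6-d)/(4-d)}$. There are $\eps_0,c,C>0$ such that the following holds for $\eps\leq\eps_0$.
\begin{enumerate}
\item[(i)] If $0\leq\gamma\leq c\,\hat\Gamma_d(\eps)$, then $\hat v\equiv\infty$.
\item[(ii)] If $\gamma\geq C\,\hat\Gamma_d(\eps)$, then $\hat v\leq2$ on $\R^d$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
For a nonnegative continuous adapted process $Y$ and $\theta\in(0,1)$, the weak maximal inequality gives $\E[\sup_tY_t^\theta]\leq(1-\theta)^{-1}(\sup_\rho\E[Y_\rho])^\theta$. No inequality of this kind holds for stopping lines. Take $d\leq2$ and $\gamma=C\Gamma_d(\eps)$, so that $v\leq1+C\eps$. The reward $\Pi^\theta$ has parameters $(\theta\eps,\theta\gamma)$, and $\Gamma_d=o(\hat\Gamma_d)$. Thus, for each $\theta>0$, we have $\E_x[\sup_\tau\Pi(\tau)^\theta]=\infty$ when $\eps$ is small enough.
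\end{Remark}

In the proofs, $\eps_0$ is always chosen after the other constants.

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{An explosion criterion}

Let $D\subset\R_+\times\R^d$ be closed and bounded in time, and let $h:D\to\R_+$ be Borel. Define $u$, with values in $[0,\infty]$, by
\begin{equation}\label{eq:u}
1+u(t,x):=\E_{t,x}\Big[\prod_{i\in L_{\tau^D}}\big(1+h(\tau^D_i,X^i_{\tau^D_i})\big)\Big].
\end{equation}
If $\e^{-\gamma t}g(x)\geq1+h(t,x)$ on $D$, then $\E_x[\Pi(\tau^D)]\geq1+u(0,x)$. We first check that the usual integral equation holds even when $u$ takes infinite values.

\begin{Lemma}\label{lem:mild}
With $\rho:=\inf\{s\geq t:(s,B_s)\in D\}$, we have
\begin{equation}\label{eq:mild}
u(t,x)=\bE_{t,x}\Big[h(\rho,B_\rho)\one_{\rho<\infty}+\int_t^\rho\psi(u(s,B_s))\dd s\Big].
\end{equation}
\end{Lemma}

\begin{proof}
Call a particle free if none of its strict ancestors is stopped. For a free particle $i$, let $1+\pi_i$ be the part of the product in \eqref{eq:u} that comes from $i$ and its descendants. If $i$ is not stopped, expanding the product over its children $j$ gives $\pi_i=\sum_j\pi_j+R_i$. Here $R_i\geq0$ is the sum, over all sets $J$ of at least two children, of $\prod_{j\in J}\pi_j$. As the tree is finite, the root $\varnothing$ satisfies
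\[
\pi_\varnothing=\sum_{i\text{ stopped}}h(\tau_i^D,X^i_{\tau_i^D})+\sum_{i\text{ free, not stopped}}R_i .
\]
Given that $i$ dies free and unstopped at $(s,y)$, the branching property shows that $R_i$ has mean $\psi(u(s,y))/\alpha$. Deaths occur at rate $\alpha$ and the mean offspring number is one. The many-to-one formula therefore turns the two sums into the two terms of \eqref{eq:mild}. All terms are nonnegative, so no integrability is needed.
\end{proof}

\begin{Lemma}\label{lem:blow}
Let $T>0$ and let $f:\R^d\to[0,\infty]$ be Borel with $\kappa TP_Tf(0)>1$. Then
\[
\E_x\Big[\prod_{i\in\Vc_{T+1}}\big(1+f(X^i_{T+1})\big)\Big]=\infty\qquad\text{for every }x\in\R^d.
\]
In particular, if $D\subset[T+1,\infty)\times\R^d$ and $\kappa TP_T[u(T+1,\cdot)](0)>1$, then $u(0,\cdot)\equiv\infty$.
\end{Lemma}

\begin{proof}
By truncation, we may assume that $f$ is bounded. Then $\kappa TP_Tf(x)>1$ for $x$ near $0$. Fix such an $x$, and let $u$ be given by \eqref{eq:u} with $D=\{T+1\}\times\R^d$ and $h=f$. By \eqref{eq:mild}, \eqref{eq:psi} and Jensen's inequality, $y(s):=P_s[u(1+s,\cdot)](x)$ satisfies
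\[
y(s)\geq z(s):=P_Tf(x)+\kappa\int_s^Ty(r)^2\dd r,\qquad s\in[0,T].
\]
If $y(0)$ were finite, $z$ would be absolutely continuous with $(1/z)'\geq\kappa$ almost everywhere. This would give $1/P_Tf(x)\geq\kappa T$, a contradiction. So $u(1,\cdot)=\infty$ near $0$, and $u(0,\cdot)\geq P_1[u(1,\cdot)]\equiv\infty$. The last assertion follows from the branching property at time $T+1$.
\end{proof}

\subsection{Dimensions one to three}

We use two elementary facts. First, if $3\gamma T\leq\delta\eps$, then
\begin{equation}\label{eq:factor}
\e^{-\gamma t}g(x)\geq1+\delta\eps\qquad\text{on }[0,3T]\times K_0.
\end{equation}
Second, if $A>0$ is fixed and $T\sim A\eps/\Gamma_d(\eps)$ as $\eps\to0$, then
\begin{equation}\label{eq:scale}
\frac{\eps T^{2-d/2}}{\beta(T)}\longrightarrow\frac A2,\quad A,\quad\frac{\sqrt A}2\qquad\text{for }d=1,2,3\text{ respectively}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) for $d\leq3$ and of Theorem \ref{thm:dates}(i) for $d=3$]
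Let $T\geq2$ be an integer. Take $D=\{T+1,\dots,2T\}\times K_0$ and $h=\delta\eps$. Let $Z$ be the number of integers $k\in[T,2T-1]$ with $B_k\in K_0$. The first term of \eqref{eq:mild} gives
\[
P_T[u(T+1,\cdot)](0)\geq\delta\eps\,\bP_0(Z\geq1).
\]
By the Markov property at the first such $k$,
\[
cT^{1-d/2}\leq\bE_0[Z]\leq\bP_0(Z\geq1)\Big(1+\sum_{k=1}^T\sup_y\bP_y(B_k\in K_0)\Big)\leq C\beta(T)\,\bP_0(Z\geq1).
\]
Hence $\kappa TP_T[u(T+1,\cdot)](0)\geq c\eps T^{2-d/2}/\beta(T)$. By \eqref{eq:scale}, this exceeds one for $T=\lceil A\eps/\Gamma_d(\eps)\rceil$, with $A$ a large constant. Lemma \ref{lem:blow} gives $u(0,\cdot)\equiv\infty$.

By \eqref{eq:factor}, the line $\tau^D$ has infinite expected reward whenever $\gamma\leq\delta\eps/(3T)$, and this bound is of order $\Gamma_d(\eps)$. The line uses at most $T$ deterministic dates, and $T=\lceil A\eps^{-2}\rceil$ when $d=3$.
\end{proof}

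\begin{proof}[Proof of Theorem \ref{thm:prophet}(i)]
Let $T\geq1$. Let $Z$ count the particles that die without children, in the interior of $K_0$, during $(T+1,2T+1)$. None of them is an ancestor of another, and each lies in $K_0$ shortly before its death. If $3\gamma T\leq\delta\eps$, then \eqref{eq:factor} gives
\[
\hat v(x)\geq\E_x\big[(1+\delta\eps)^Z\big]=\E_x\Big[\prod_{i\in\Vc_{T+1}}\big(1+f(X^i_{T+1})\big)\Big],
\]
where
\[
f(y):=\E_{T+1,y}\big[(1+\delta\eps)^Z\big]-1\geq\delta\eps\,\E_{T+1,y}[Z]=\delta\eps\alpha p_0\int_0^TP_s\one_{K_0}(y)\dd s.
\]
Thus $\kappa TP_Tf(0)\geq c\eps T^{2-d/2}$. Take $T=A\eps^{-2/(4-d)}$ with $A$ large, and apply Lemma \ref{lem:blow}. Since $\eps/T\asymp\hat\Gamma_d(\eps)$, the result follows.
\end{proof}

\subsection{Dimension four}

Let $d=4$ and $a:=\kappa m\eps$, so that $\Gamma_4(\eps)=\e^{-2/a}$. With $r=|x|$ and $\sigma=\log r$, a smooth radial function $G$ satisfies
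\begin{equation}\label{eq:radial}
r^4\Delta(r^{-2}G)=\partial_\sigma^2G-2\partial_\sigma G,\qquad r>0.
\end{equation}
Our two barriers are built from the functions
\[
b_-(z):=\frac{z^2(1+z)}{1+64z^2},\qquad b_+(z):=z^2(1+z+3z^2).
\]

\begin{Lemma}\label{lem:b}
(i) For all $z>0$, we have $0\leq b_-'(z)\leq\frac14$ and $b_-(z)\big(1-\frac12b_-'(z)\big)\leq z^2$.

\noindent(ii) There is $z_0\in(0,\frac14]$ such that $b_+(z)\leq2z^2$ and $b_+(z)\big(1-\frac12b_+'(z)\big)\geq z^2$ on $(0,z_0]$.
\end{Lemma}

\begin{proof}
(i) Put $Q:=1+64z^2$. Then $zb_-'/b_-=2/Q+z/(1+z)\in[2/Q,3]$. Therefore
\[
0\leq b_-'\leq\frac{3z(1+z)}Q\leq3\Big(\frac1{16}+\frac1{64}\Big)<\frac14.
\]
If $z\geq1/64$, then $b_-\leq z^2$, which suffices. If $z<1/64$, then $\frac12b_-'\geq z/Q^2\geq z-128z^3$. In that case $(1+z)(1-\frac12b_-')\leq1+256z^3\leq Q$.

(ii) This follows from $b_+(1-\frac12b_+')=z^2\big(1+\frac12z^2+O(z^3)\big)$.
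\end{proof}

Since $1/b_\pm(z)=z^{-2}-z^{-1}+O(1)$ near zero,
\begin{equation}\label{eq:Lambda}
\Lambda_\pm(z):=\int_z^{z_0}\frac{\mathrm d\zeta}{b_\pm(\zeta)}=\frac1z+\log z+O(1)\qquad\text{as }z\to0.
\end{equation}
Denote the inverse functions by $f_+:[0,\infty)\to(0,z_0]$ and $f_-:\R\to(0,\infty)$. As $b_-$ grows linearly, $f_-$ is defined on all of $\R$ and tends to infinity at $-\infty$. Both functions are decreasing and convex, because
\[
f_\pm'=-b_\pm(f_\pm),\qquad f_\pm''=(b_\pm b_\pm')(f_\pm).
\]
For each fixed $A\in\R$, \eqref{eq:Lambda} gives, for small $\eps$ and with constants depending also on $A$,
\begin{equation}\label{eq:T4}
\exp\big(2\Lambda_\pm(a(1+A\eps))\big)\asymp\eps^2/\Gamma_4(\eps).
\end{equation}

The next proposition turns a small lower bound on a fixed sphere into an explosion. Write $\bar u(t,r)$ for the average of $u(t,\cdot)$ over $\{|x|=r\}$.

\begin{Proposition}\label{prop:sub}
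There is an absolute constant $M\geq1$ with the following property. Let $z\in(0,z_0]$ and $T\geq Mr_0^2\e^{2\Lambda_-(z)}$. Let $u$ be given by \eqref{eq:u} with $D\subset[T+1,\infty)\times K$. If
\begin{equation}\label{eq:bdry}
\kappa\bar u(2T+1-s,r_0)\geq z\,r_0^{-2}\e^{-r_0^2/2s}\qquad\text{for }s\in(0,T],
\end{equation}
then $u(0,\cdot)\equiv\infty$.
\end{Proposition}

\begin{proof}
\textbf{Step 1: a subsolution.}
For $s\in(0,T]$ and $r\geq r_0$, put $y:=r/\sqrt s$ and
\[
w(s,r):=r^{-2}\e^{-y^2/2}f_-(\ell),\qquad \ell:=\Lambda_-(z)-\log(r/r_0)+4y.
\]
Since $4y\geq\log y$, we have $\ell\geq\Lambda_-(z)+\log r_0-\frac12\log T$. So $w$ is bounded and extends continuously by $0$ at $s=0$. Moreover, $w(s,r_0)$ is at most the right-hand side of \eqref{eq:bdry}.

By \eqref{eq:radial}, the factor $r^{-2}\e^{-y^2/2}$ is annihilated by $\frac12\Delta-\partial_s$. Using also $\partial_\sigma\ell=4y-1$, $\partial_\sigma^2\ell=4y$ and $s\partial_s\ell=-2y$, we obtain
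\begin{align*}
r^4\e^{y^2/2}\big(\tfrac12\Delta-\partial_s\big)w
&=\big(\tfrac12\partial_\sigma^2-(1+y^2)\partial_\sigma-y^2s\partial_s\big)f_-(\ell)\\
&=b\,\Big(\tfrac12b'(1-4y)^2-(1+y^2)(1-2y)\Big),
\end{align*}
where $b$ and $b'$ denote $b_-$ and $b_-'$ evaluated at $f_-(\ell)$. By Lemma \ref{lem:b}(i),
\[
r^4\e^{y^2/2}w^2=\e^{-y^2/2}f_-(\ell)^2\geq b\,\big(1-\tfrac12b'-\tfrac12y^2\big).
\]
Add the two displays, and use $(1-4y)^2\geq1-8y$ and $0\leq b'\leq\frac14$. This gives
\begin{equation}\label{eq:subsol}
r^4\e^{y^2/2}\big(\tfrac12\Delta w-\partial_sw+w^2\big)\geq b\,\big(y-\tfrac32y^2+2y^3\big)\geq0.
\end{equation}

\textbf{Step 2: comparison.}
Put $t_1:=2T+1$ and $\tilde w(t,r):=w(t_1-t,r)$. Start $B$ from $(t,x)$, with $t\in[T+1,t_1)$ and $|x|\geq r_0$. Let $\vartheta$ be the minimum of $t_1$ and the hitting time of $\{|x|=r_0\}$. The path cannot enter $D$ before $\vartheta$. Apply the strong Markov property in \eqref{eq:mild}, average over rotations, and use \eqref{eq:psi} and Jensen's inequality:
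\[
\kappa\bar u(t,|x|)\geq\bE_{t,x}\Big[\kappa\bar u(\vartheta,|B_\vartheta|)+\int_t^\vartheta(\kappa\bar u)^2(t',|B_{t'}|)\dd t'\Big].
\]
By \eqref{eq:subsol} and It\^o's formula, the bounded function $\tilde w$ satisfies the reverse inequality. At time $\vartheta$, we have $\tilde w\leq\kappa\bar u$, either by \eqref{eq:bdry} or because $\tilde w(t_1,\cdot)=0$. Hence $E:=(\tilde w-\kappa\bar u)_+$ satisfies
\[
E(t,|x|)\leq2\|w\|_\infty\,\bE_{t,x}\int_t^\vartheta E(t',|B_{t'}|)\dd t'.
\]
Iteration gives $E\leq\|w\|_\infty(2\|w\|_\infty T)^j/j!$ for every $j$. Thus $\kappa\bar u\geq\tilde w$.

\textbf{Step 3: explosion.}
We have $\sqrt T\geq r_0$. For $s=T$ and $\sqrt T\leq r\leq2\sqrt T$, the assumption on $T$ gives $\ell\leq8-\frac12\log M$. Therefore
\[
\kappa TP_T[u(T+1,\cdot)](0)\geq\frac{\e^{-2}}4\,\bP_0(1\leq|B_1|\leq2)\,f_-\big(8-\tfrac12\log M\big).
\]
The right-hand side exceeds one for $M$ large, and Lemma \ref{lem:blow} applies.
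\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) for $d=4$]
Take
\[
z:=a(1-\eps),\quad T:=Mr_0^2\e^{2\Lambda_-(z)},\quad D:=\big[T+1,\,2T+1+\tfrac12r_0^2\big]\times\Sigma,\quad h:=\eps(1-\eps)\phi.
\]
By \eqref{eq:T4}, $T\asymp\eps^2/\Gamma_4(\eps)$. In particular, $D\subset[0,3T]\times\Sigma$ for small $\eps$. If $\gamma\leq c\,\Gamma_4(\eps)$ with $c$ small, then $3\gamma T\leq\eps^2\min_\Sigma\phi$, and so $\e^{-\gamma t}g\geq1+h$ on $D$. It remains to check \eqref{eq:bdry}.

Let $s\in(0,T]$ and $s':=s+\frac12r_0^2$. By \eqref{eq:mild}, the optimality of $\rho_\Sigma$ and the Markov property at time $s'$,
\[
u(2T+1-s,x)\geq\eps(1-\eps)\,\bE_x\big[\phi(B_{\rho_\Sigma})\one_{\rho_\Sigma\leq s'}\big]\geq\eps(1-\eps)\big(N(x)-P_{s'}N(x)\big).
\]
By \eqref{eq:riesz} and Newton's theorem, the average of $N$ over $\{|x|=r_0\}$ is $m/r_0^2$. Since $|x|^{-2}=2\pi^2\int_0^\infty q_t(x)\dd t$, we also have $P_{s'}N\leq m/(2s')$. Consequently,
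\[
\kappa\bar u(2T+1-s,r_0)\geq z\Big(\frac1{r_0^2}-\frac1{2s+r_0^2}\Big)=\frac z{r_0^2}\Big(1+\frac{r_0^2}{2s}\Big)^{-1}\geq\frac z{r_0^2}\,\e^{-r_0^2/2s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dates}(i) for $d=4$]
For an integer $T\geq2$, take $D=\{T+1,\dots,2T+2\}\times K_0$ and $h=\delta\eps$. If $t\in[T+1,2T+1]$, then $k:=\lceil t\rceil+1$ is one of these dates, and $k-t\in[1,2]$. For $|x|=r_0$, \eqref{eq:mild} gives
\[
u(t,x)\geq\delta\eps\,\bP_x(B_{k-t}\in K_0)\geq c\eps.
\]
So \eqref{eq:bdry} holds with $z$ equal to a constant multiple of $\eps$, independently of $T$. By \eqref{eq:Lambda}, Proposition \ref{prop:sub} applies with some $T$ such that $T+2\leq\e^{C/\eps}$. By \eqref{eq:factor}, $v^{(T+2)}\equiv\infty$ whenever $3\gamma T\leq\delta\eps$.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{Supersolutions}

We use It\^o's formula for a product of weights in the following form. Suppose that particle $i$ carries the weight $1+w(t,X^i_t)$ and that its children are born with the weight $1+\tilde w$, where $0\leq w,\tilde w\leq u_0$. Its contribution to the drift of the product is the product of all other factors, multiplied by
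\begin{equation}\label{eq:drift}
\Hc w+\alpha\big(F(1+\tilde w)-1-w\big)=\Hc w+\psi(\tilde w)+\alpha(\tilde w-w).
\end{equation}
The jumps are locally integrable because $F(1+u_0)<\infty$.

\begin{Lemma}\label{lem:verif}
Let $U:[0,T]\times\R^d\to[0,u_0]$ be of class $C^{1,2}$, with $\Hc U+\psi(U)\leq0$ and $1+U\geq\e^{-\gamma t}g$. Then every stopping line $\tau$ satisfies
\[
\E_x\Big[\prod_{i\in L_\tau,\ \tau_i\leq T}\e^{-\gamma\tau_i}g(X^i_{\tau_i})\Big]\leq1+U(0,x).
\]
If moreover $\gamma T\geq\eps\bar\phi$, then $v\leq1+U(0,\cdot)$.
\end{Lemma}

\begin{proof}
Let $\mathcal A_t$ be the set of $i\in\Vc_t$ such that neither $i$ nor an ancestor of $i$ has been stopped by time $t$. The process
\[
\mathcal M_t:=\prod_{i\in L_\tau,\ \tau_i\leq t}\big(1+U(\tau_i,X^i_{\tau_i})\big)\prod_{i\in\mathcal A_t}\big(1+U(t,X^i_t)\big)
\]
is adapted, and stopping a particle does not make it jump. By \eqref{eq:drift} with $w=\tilde w=U$, it is a nonnegative local supermartingale. Thus $\E_x[\mathcal M_T]\leq1+U(0,x)$, and $\mathcal M_T$ dominates the product in the statement. If $\gamma T\geq\eps\bar\phi$, the factors of $\Pi(\tau)$ collected after time $T$ are at most one.
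\end{proof}

For a finite union $W\subset\R_+$ of compact intervals, define
\[
H_W(t,x):=\int_{W\cap[t,\infty)}q_{1+s-t}(x)\dd s,\qquad
\Xi(W):=\sup_{s\in W}\int_{W\cap[s,\infty)}\int_0^s(1+s'-r)^{-d/2}\dd r\dd s'.
\]
Let $|W|$ be the length of $W$. Then $H_W\leq\beta(|W|)$. The change of variable $y=s'-r$ gives, for $T\geq1$,
\begin{equation}\label{eq:Xi1}
\Xi([0,T])\leq\int_0^Ty(1+y)^{-d/2}\dd y\leq
\begin{cases}CT^{2-d/2},&d\leq3,\\ C,&d\geq5.\end{cases}
\end{equation}
For $d\geq3$, integrating first in $r$ gives
\begin{equation}\label{eq:Xi2}
\Xi(W)\leq2\int_0^{|W|}(1+y)^{1-d/2}\dd y.
\end{equation}

\begin{Lemma}\label{lem:heat}
Let $\lambda>0$ satisfy $32\kappa\lambda\,\Xi(W)\leq1$. There is a continuous function $U$ on $\R_+\times\R^d$, of class $C^{1,2}$ between the endpoints of $W$, such that
\[
\lambda H_W\leq U\leq2\lambda H_W,\qquad \Hc U+4\kappa U^2\leq-\lambda\one_W(t)q_1(x).
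\]
\end{Lemma}

\begin{proof}
Let $G(t,\cdot):=\int_t^\infty P_{r-t}[H_W(r,\cdot)^2]\dd r$. By symmetry,
\[
H_W(r,y)^2\leq2\int_{W\cap[r,\infty)}q_{1+s-r}(y)\int_{W\cap[s,\infty)}(1+s'-r)^{-d/2}\dd s'\dd s.
\]
As $P_{r-t}q_{1+s-r}=q_{1+s-t}$, integration in $r$ gives $G\leq2\,\Xi(W)H_W$. Moreover, $\Hc H_W=-\one_Wq_1$ and $\Hc G=-H_W^2$. The function $U:=\lambda H_W+16\kappa\lambda^2G$ has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii) for $d\neq4$}

Let $T\geq1$ and $W=[0,2T]$. Then $H_W\leq2\beta(T)$ everywhere, and $H_W\geq c\beta(T)$ on $[0,T]\times K$. Take $\lambda:=A\eps/\beta(T)$, with a constant $A$ such that $\lambda H_W\geq2\eps\bar\phi$ on $[0,T]\times K$. Suppose that
\begin{equation}\label{eq:small}
32\kappa A\eps\,\Xi([0,2T])\leq\beta(T).
\end{equation}
For small $\eps$, the function $U$ of Lemma \ref{lem:heat} then satisfies $g-1\leq U\leq4A\eps\leq u_0$ on $[0,T]\times\R^d$. By \eqref{eq:psi}, Lemma \ref{lem:verif} applies to it.

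If $d\leq3$, it suffices to treat $\gamma=C_0\Gamma_d(\eps)$ for a large constant $C_0$. Take $T=\eps\bar\phi/\gamma$. By \eqref{eq:Xi1} and \eqref{eq:scale}, condition \eqref{eq:small} holds, so $v\leq1+4A\eps$.

If $d\geq5$, it suffices to treat $\gamma=0$. For small $\eps$, \eqref{eq:small} holds for every $T\geq1$. Letting $T\to\infty$ in Lemma \ref{lem:verif} gives $v\leq1+4A\eps$ by monotone convergence.\qed

\subsection{Proof of Theorem \ref{thm:main}(ii) for $d=4$}

We shall choose two constants $A_1,A_2>0$, in this order. With $a=\kappa m\eps$, put
\[
\kappa_\eps:=\kappa(1+A_1\eps),\qquad T:=\exp\big(2\Lambda_+(a(1+A_2\eps))\big),\qquad z(t):=f_+\big(\tfrac12\log(t+T)\big).
\]
For small $\eps$, we have $T\geq1$ and $0<z(t)\leq z(0)=a(1+A_2\eps)\leq2a$.

\medskip\noindent\textbf{Step 1: a singular supersolution.}
For $t\geq0$ and $r=|x|>0$, define
\[
V(t,x):=r^{-2}f_+(\ell),\qquad \ell:=\frac12\log\Big(1+\frac{2(t+T)}{r^2}\Big),\qquad \theta:=\frac{2(t+T)}{r^2+2(t+T)}\in(0,1).
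\]
Then $\partial_\sigma\ell=-\theta$, $\partial_\sigma^2\ell=2\theta(1-\theta)$ and $r^2\partial_t\ell=1-\theta$. By \eqref{eq:radial} and Lemma \ref{lem:b}(ii),
\[
r^4\Hc V=\tfrac12\theta^2f_+''(\ell)+\big(1+\theta(1-\theta)\big)f_+'(\ell)\leq\tfrac12f_+''(\ell)+f_+'(\ell)\leq-f_+(\ell)^2.
\]
Thus $\Hc V+V^2\leq0$ for $x\neq0$.

As $r\to0$, we have $f_+(\ell)\sim1/\log(1/r)$, locally uniformly in $t$. So $V^2$ and $\Hc V$ are $O(r^{-4}\log^{-2}(1/r))$, which is integrable near the origin. Also $V=o(r^{-2})$ and $|\nabla V|=o(r^{-3})$, so Green's formula produces no term at the origin. The inequality $\Hc V+V^2\leq0$ therefore holds on all of $\R^4$ in the sense of distributions.

Let $\nu_\eps$ be the convolution of $\nu$ with a smooth probability density supported in $\{|x|\leq\eps\}$. Define
\[
U(t,\cdot):=\kappa_\eps^{-1}\,V(t,\cdot)*\nu_\eps .
\]
Since $V$ and $\partial_tV$ are $O(r^{-2})$, this function is of class $C^{1,2}$. By Jensen's inequality,
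\begin{equation}\label{eq:U4}
\Hc U+\kappa_\eps U^2\leq0.
\end{equation}

\medskip\noindent\textbf{Step 2: upper bound on $U$.}
By \eqref{eq:Lambda}, $f_+(\frac14\log T)\sim2a$ as $\eps\to0$. If $r\leq T^{1/4}$, then $\ell\geq\frac14\log T$, and so $V\leq3ar^{-2}$ for small $\eps$. If $r>T^{1/4}$, then $V\leq z_0T^{-1/2}\leq a$. Using \eqref{eq:riesz} and $N\leq\bar\phi$, we get
\begin{equation}\label{eq:Ubound}
0\leq U\leq(3\bar\phi+m)\eps.
\end{equation}
This constant depends on neither $A_1$ nor $A_2$. By \eqref{eq:psi}, we can thus fix $A_1$ so that $\psi(U)\leq\kappa_\eps U^2$. Then \eqref{eq:U4} gives $\Hc U+\psi(U)\leq0$.

\medskip\noindent\textbf{Step 3: lower bound on $U$.}
Let $\omega(x):=\frac12\log(1+2|x|^{-2})$. As $T\geq1$, we have $\ell\leq\frac12\log(t+T)+\omega(x)$. Since $f_+$ is decreasing and convex,
\[
f_+(\ell)\geq z(t)-b_+(z(t))\,\omega(x)\geq z(t)\big(1-4a\,\omega(x)\big).
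\]
By \eqref{eq:frostman}, the function $(|\cdot|^{-2}\omega)*\nu$ is bounded, and the same bound holds with $\nu_\eps$. Since $N$ is Lipschitz, $m|\cdot|^{-2}*\nu_\eps\geq N-C\eps$. Therefore
\[
\kappa_\eps m\,U(t,x)\geq z(t)\big(N(x)-C\eps\big).
\]
Now $\min_KN>0$ and $N\geq\phi$. So there is a constant $C_1$, independent of $A_2$, such that
\[
U(t,x)\geq(1-C_1\eps)\frac{z(t)}{\kappa m}\,\phi(x)\qquad\text{for }x\in K.
\]
This also holds off $K$, where $\phi=0$. Fix $A_2:=2C_1+2\bar\phi$. For small $\eps$, we obtain
\begin{equation}\label{eq:Ulow}
U(t,x)\geq(1+\eps\bar\phi)\,\eps\phi(x)\,\frac{z(t)}{z(0)},\qquad t\geq0,\ x\in\R^4.
\end{equation}

\medskip\noindent\textbf{Step 4: comparison with the discounted reward.}
We have
\[
-\frac{z'(t)}{z(t)}=\frac{b_+(z(t))}{2(t+T)z(t)}\leq\frac{2a}T,
\]
so $z(t)/z(0)\geq(1-2at/T)_+$. Suppose that $\gamma\geq2a\eps\bar\phi/T$. Using $\e^y-1\leq y(1+y)$ on $[0,1]$ and \eqref{eq:Ulow},
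\[
\e^{-\gamma t}g-1\leq(1+\eps\bar\phi)(\eps\phi-\gamma t)_+\leq(1+\eps\bar\phi)\,\eps\phi\,\Big(1-\frac{\gamma t}{\eps\bar\phi}\Big)_+\leq U.
\]
Lemma \ref{lem:verif}, applied on $[0,\eps\bar\phi/\gamma]$, and \eqref{eq:Ubound} give $v\leq1+(3\bar\phi+m)\eps$. Finally, $2a\eps\bar\phi/T\asymp\Gamma_4(\eps)$ by \eqref{eq:T4}.\qed

\subsection{Proof of the bounds on prophet values}

For a nonempty finite set $I\subset\N$, let
\[
W^0_I:=\bigcup_{k\in I}[k,k+1],\qquad W_I:=\R_+\cap\bigcup_{k\in I}[k-1,k+2].
\]
Let $Y_I$ be the number of particles that are alive and in $K$ at some time of $W_I^0$. In any selection, the factors with dates in $W_I^0$ have product at most $\e^{\eps\bar\phi Y_I}$.

\begin{Lemma}\label{lem:count}
There are $c_0,C>0$, independent of $I$, such that $\eps\,\Xi(W_I)+\eps\beta(|W_I|)\leq c_0$ implies
\[
\E_x\big[\e^{\eps\bar\phi Y_I}\big]\leq1+C\eps H_{W_I}(0,x),\qquad x\in\R^d.
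\]
\end{Lemma}

\begin{proof}
Write $W=W_I$. Choose a smooth cutoff $\chi:\R_+\times\R^d\to[0,1]$, equal to one on $W_I^0\times K$, such that
\[
\chi+|\Hc\chi|\leq C\one_W(t)q_1(x),
\]
with $C$ independent of $I$. Let $\eta:=4\eps\bar\phi$ and $\lambda:=A\eps$, with a constant $A$ fixed below. Note that $|W|\geq2$. If $c_0$ is small in terms of $A$, then $\eta\leq1$, Lemma \ref{lem:heat} provides a function $U$, and $\tilde U:=U+\eta\chi\leq u_0$.

Mark a particle when its own path first meets $W_I^0\times K$. Marks are not inherited. Give living unmarked particles the weight $1+\tilde U$, and living marked particles the weight $1+U$. Let $\mathcal M_t$ be the product of these weights, multiplied by $\e^{\eps\bar\phi}$ for each mark given up to time $t$.

A marking cannot increase $\mathcal M$, because there $\chi=1$ and $\e^{\eps\bar\phi}(1+U)\leq1+U+\eta$. For $w\in\{U,\tilde U\}$ and $\tilde w=\tilde U$, the drift \eqref{eq:drift} is at most
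\[
\Hc U+4\kappa U^2+\eta|\Hc\chi|+4\kappa\eta^2\chi^2+\alpha\eta\chi\leq(C-A)\,\eps\one_Wq_1,
\]
where $C$ does not depend on $A$. Fix $A\geq C$. Then $\mathcal M$ is a nonnegative local supermartingale. Evaluating it at time $\max W$ gives
\[
\E_x\big[\e^{\eps\bar\phi Y_I}\big]\leq1+\tilde U(0,x)\leq1+2\lambda H_W(0,x)+\eta\chi(0,x).
\]
If $\chi(0,x)>0$, then $[0,1]\subset W$. In that case $H_W(0,x)\geq2^{-d/2}q_1(x)\geq c\chi(0,x)$, which concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dates}(ii) and (iii)]
If $I$ has at most $n$ elements, then $|W_I|\leq3n$. By \eqref{eq:Xi2}, $\Xi(W_I)\leq8\sqrt n$ for $d=3$, and $\Xi(W_I)\leq2\log(4n)$ for $d=4$. In both cases $\beta\leq2$. So Lemma \ref{lem:count} applies to every such $I$ when $n\leq n_d(c)$, with $c$ and $\eps$ small.

For $\gamma>0$, dates after $\eps\bar\phi/\gamma$ contribute factors at most one. Hence
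\[
\hat v^{(n)}(x)\leq\sum_I\E_x\big[\e^{\eps\bar\phi Y_I}\big],
\]
where $I$ ranges over the nonempty subsets of $\N\cap[0,\eps\bar\phi/\gamma]$ with at most $n$ elements. This is a finite sum of bounded functions, which proves (ii).

For a single date and any $\gamma\geq0$,
\[
\hat v^{(1)}(x)\leq1+\sum_{k\geq0}\E_x\big[\e^{\eps\bar\phi Y_{\{k\}}}-1\big]\leq1+C\eps\sum_{k\geq0}(1+k)^{-d/2}.
\]
The series converges since $d\geq3$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prophet}(ii)]
It suffices to treat $\gamma=C_0\hat\Gamma_d(\eps)$ for a large constant $C_0$. Take $T:=\eps\bar\phi/\gamma$ and $I:=\N\cap[0,T]$. For small $\eps$, we have $T\geq1$, and $W_I$ is an interval starting at $0$ and contained in $[0,3T]$. By \eqref{eq:Xi1},
\[
\eps\,\Xi(W_I)\leq C\eps T^{2-d/2}=C(\bar\phi/C_0)^{2-d/2},
\]
which is at most $c_0/2$ for $C_0$ large. Moreover, $\eps\beta(3T)\to0$ as $\eps\to0$. Dates after $T$ contribute factors at most one, so Lemma \ref{lem:count} gives, for small $\eps$,
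\[
\hat v(x)\leq\E_x\big[\e^{\eps\bar\phi Y_I}\big]\leq1+C\eps\beta(3T)\leq2.\qedhere
\]
\end{proof}

\end{document}
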